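# A Three-Profile Proof of the Impossibility of Linear Redistribution for Heterogeneous Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $p\ge 2$ heterogeneous objects are assigned to $n>p$ unit-demand agents with arbitrary non-negative valuations, and that part of the Clarke surplus is returned as rebates. Gujar and Narahari proved that a feasible, individually rational, anonymous Groves mechanism has redistribution index zero if its rebates are linear in the ranked bid vectors of the other agents. We give a proof from three bid profiles, each with only two non-zero bidders. The surpluses at these profiles are $1,0,1$, while the total rebates form an arithmetic progression. The proof does not use anonymity and does not determine any coefficient of the rebate function. With two profiles, we also rule out a positive index for feasible rebates that depend only on the sorted list of all components of the other agents' bids, a case that Gujar and Narahari left open.

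## 1. Introduction

Consider a planner who has $p$ different objects and $n>p$ agents, each wanting at most one object. The Vickrey-Clarke-Groves mechanism (Vickrey, 1961; Clarke, 1971; Groves, 1973) makes truthful bidding a dominant strategy and finds a most valuable assignment. It also collects money, for which the planner may have no use. In general no Groves mechanism balances the budget exactly (Green & Laffont, 1979). The planner can, however, pay each agent a *rebate* computed from the bids of the others. A rebate scheme is *feasible* if it never pays out more than was collected. Its *redistribution index* is the fraction of the collected money that it returns in the worst case.

For identical objects, the best index is attained by rebates that are linear in the sorted bids. The main theorem of Gujar and Narahari (2011, Theorem 3) says that for heterogeneous objects, linear rebates guarantee nothing. This paper gives a short proof of that theorem.

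The idea is to let two agents submit the same bid and to vary their value for one object. The surplus then traces a V whose lowest point is zero, while the total linear rebate traces a straight line. A line that stays below the V cannot be positive on both sides of that point.

### 1.1 Relevant Work

Bailey (1997) and Cavallo (2006) gave early rebate schemes. Moulin (2009) and Guo and Conitzer (2009) found the worst case optimal scheme for identical objects. For heterogeneous objects with unit demand, Gujar and Narahari (2011) proposed a non-linear scheme, HETERO, which Guo (2012) proved to be feasible and worst case optimal.

The only earlier proof of the impossibility theorem that we know is that of Gujar and Narahari (2008, 2011). It first characterizes anonymous, incentive compatible rebate functions. It then uses $p^2+1$ profiles of zero surplus to eliminate, one coordinate at a time, the constant term and the first $p$ coefficient vectors. Finally, it computes the Clarke payments at a profile with $p$ distinct non-zero bids. Manisha, Jawahar, and Gujar (2018) quote the theorem and observe index zero numerically under a different ranking of the agents.

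We take two ideas from Gujar and Narahari. One is to apply feasibility at a profile of zero surplus. The other is their informal remark that the obstacle lies in the non-linearity of the surplus. Our profiles also show that raising bids can lower the surplus. This effect is known for unit-demand markets, and Hartline (2026) gives a simple example.

### 1.2 Contributions and Outline

Throughout, $n>p\ge2$ and valuations range over $\mathbb R_+^p$. Our contributions are the following.

- We prove the impossibility theorem from three profiles, whatever the values of $n$ and $p$. One midpoint identity replaces both the characterization and the elimination of coefficients. Feasibility alone excludes a positive index, even if different agents have different coefficients.
- We show that feasibility also excludes a positive index when each rebate is an arbitrary function of the sorted list of the other agents' $(n-1)p$ bid components. Gujar and Narahari (2011, end of Section 3) raised the case of linear functions of this list.

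Section 2 fixes the model. Section 3 proves the impossibility theorem, Section 4 treats sorted components, and Section 5 concludes. Appendix A checks that the ranking of Gujar and Narahari has the one property we use. No earlier result is needed in the proofs.

## 2. Preliminaries and Notation

### 2.1 The Model and Notation

An allocation gives the $p$ objects to $p$ distinct agents, who are said to be *served*. Its value is the sum of their bids for the objects they receive. The mechanism selects an allocation of maximum value. Table 1 lists the notation. We omit the argument $b$ when it is clear.

| Symbol | Meaning |
|---|---|
| $n,\ p$ | Numbers of agents and objects, $n>p\ge 2$ |
| $b_i\in\mathbb R_+^p$ | Bid of agent $i$, one non-negative number per object |
| $b$ | Bid profile $(b_1,\dots,b_n)$ |
| $W(b)$ | Maximum value of an allocation |
| $W_{-i}(b)$ | Maximum value of an allocation that does not serve $i$ |
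| $v_i(b)$ | Bid of $i$ for the object he receives, or $0$ if he is not served |
| $t_i(b)$ | Clarke payment of $i$, equal to $W_{-i}-(W-v_i)\ge 0$ |
| $t(b)$ | Clarke surplus $\sum_i t_i(b)$ |
| $r_i(b)$ | Rebate to $i$, whose net payment is $t_i-r_i$ |
| $R(b)$ | Total rebate $\sum_i r_i(b)$ |

Table 1: Notation

Since $\sum_i v_i=W$, adding up the Clarke payments gives

$$t=\sum_{i=1}^n W_{-i}-(n-1)W. \tag{1}$$

### 2.2 Important Definitions

**Definition 1 (Redistribution Mechanism)** *A* redistribution mechanism *is a Groves mechanism with net payments $t_i-r_i$. Thus $r_i$ does not depend on $b_i$, and the mechanism is dominant strategy incentive compatible (DSIC). It is* feasible *if $R(b)\le t(b)$ for every $b$. It is* individually rational *if a truthful agent never has negative utility.*

A truthful agent has utility $W-W_{-i}+r_i$. As $b_i\to0$, the difference $W-W_{-i}$ tends to $0$ and $r_i$ does not change. So individual rationality implies $r_i\ge0$ at every profile.

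**Definition 2 (Redistribution Index)** *The* redistribution index *is*

$$e=\inf_{b:\ t(b)>0}\ \frac{R(b)}{t(b)}.$$

Linear rebates are defined relative to a ranking of the agents, which may depend on the profile. We allow any ranking with the following property:

$$\text{if } W_{-i}<W_{-j},\text{ then agent } i \text{ is ranked ahead of agent } j. \tag{2}$$

In words, an agent whose absence costs more comes earlier. The ranking of Gujar and Narahari has this property (Appendix A).

**Definition 3 (Linear Rebate Function)** *A rebate function is* linear *if there are constants $c_{i0}\in\mathbb R$ and $c_{i1},\dots,c_{i,n-1}\in\mathbb R^p$ such that*

$$r_i(b)=c_{i0}+\sum_{\ell=1}^{n-1}\langle c_{i\ell},\,y_\ell\rangle, \tag{3}$$

*where $y_1,\dots,y_{n-1}$ are the bids of the agents other than $i$, listed in rank order.*

The deterministic, anonymous linear rebate functions of Gujar and Narahari are those whose coefficients do not depend on $i$.

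## 3. Impossibility of Linear Rebates with Non-Zero Redistribution Index

**Theorem 1** *Let $n>p\ge2$, and let valuations range over $\mathbb R_+^p$. Every feasible redistribution mechanism with a linear rebate function has $e\le0$. If it is also individually rational, then $e=0$.*

*In particular, no feasible, individually rational redistribution mechanism has a linear rebate function that is DSIC, deterministic, anonymous, and of non-zero redistribution index.*

**Proof:** For $s\in\{1,2,3\}$, let $b^s$ be the profile in which agents 1 and 2 both bid

$$x=(s,2,0,\dots,0)$$

and everyone else bids the zero vector. Agents 1 and 2 together can realize the value $s+2$, whereas either one alone can realize only $\max\{s,2\}$. Hence

$$W_{-1}=W_{-2}=\max\{s,2\}\ <\ s+2=W=W_{-j}\qquad(j\ge3). \tag{4}$$

By (1), $t(b^s)=2\max\{s,2\}-(s+2)=|s-2|$.

By (2) and (4), agents 1 and 2 are ranked ahead of all the others. So the list of bids in (3) is $(x,0,\dots,0)$ for $i\le2$ and $(x,x,0,\dots,0)$ for $i\ge3$. Every rebate, and therefore $R(b^s)$, is an affine function of $s$. Feasibility at $b^2$ now gives

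$$R(b^1)+R(b^3)=2R(b^2)\le 2\,t(b^2)=0 .$$

Thus the total rebate is at most $0$ at one of $b^1$ and $b^3$, and both have surplus $1$. Hence $e\le0$. Under individual rationality all rebates are non-negative, so $e=0$. $\square$

The same three profiles cover some other readings of the model.

1. *Other orderings.* The ranking was used only to put the non-zero bids first. This also happens if the bids are listed by agent label, by the sum of their components, or lexicographically. It happens as well if the list for agent $i$ is ranked according to (2) in the market without $i$, with objects allowed to remain unassigned.

2. *Strictly positive bids.* If zero bids are forbidden, add $\varepsilon>0$ to every component of every bid in $b^s$. This adds $p\varepsilon$ to $W$ and to each $W_{-i}$. Agents 1 and 2 still come first, and the surplus becomes $|s-2|+p\varepsilon$. The argument gives $e\le p\varepsilon/(1+p\varepsilon)$ for every $\varepsilon>0$, so again $e\le0$.

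## 4. Rebates Based on Sorted Bid Components

Instead of ranking whole bid vectors, one can sort their components. If the other agents' bids are sorted separately for each object, and $r_i$ is affine in the resulting numbers, then $R(b^s)$ is still affine in $s$. The proof of Theorem 1 applies unchanged.

Gujar and Narahari suggested sorting all $(n-1)p$ components into a single list. This discards the information about which object each number refers to, and that loss alone excludes a positive index.

**Theorem 2** *Let $n>p\ge2$, and let valuations range over $\mathbb R_+^p$. Suppose that each $r_i$ is a function, linear or not, of the sorted list of the $(n-1)p$ components of the other agents' bids. If the redistribution mechanism is feasible, then $e\le0$. If it is also individually rational, then $e=0$.*

**Proof:** In profile $b$, agents 1 and 2 both bid $(1,0,\dots,0)$ and everyone else bids zero. Obtain $b'$ by changing the bid of agent 2 to $(0,1,0,\dots,0)$.

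At $b$, we have $W=W_{-i}=1$ for all $i$, so $t(b)=1$ by (1). At $b'$, we have $W_{-1}=W_{-2}=1$ and $W=W_{-j}=2$ for $j\ge3$, so $t(b')=0$.

Each agent sees the same sorted list at $b$ as at $b'$. Therefore $R(b)=R(b')\le t(b')=0$, and $e\le0$. Individual rationality gives $e\ge0$ as before. $\square$

## 5. Conclusion

For $n>p\ge2$ and unrestricted non-negative valuations, linear rebates fail because a profile of zero surplus lies midway between two profiles of positive surplus, with the agents ranked in the same way at all three (Theorem 1). Sorting all bid components into one list does not help (Theorem 2).

Our argument does not recover the additional fact, found in the original proof, that the first $p$ coefficient vectors of a feasible, individually rational, anonymous linear rebate function vanish. The impossibility theorem does not need it.

The argument does apply to any restricted domain that contains our three profiles. This is a necessary condition to keep in mind for the question, raised by Gujar and Narahari, of characterizing the domains on which linear rebates can achieve a positive index. We do not settle that question here.

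## Appendix A. Ordering of the Agents

To compare agents $i$ and $j$, Gujar and Narahari (2011, Appendix A.2) discard the allocations that serve both. They rank $i$ ahead of $j$ if some remaining allocation that serves $i$ is strictly more valuable than every remaining allocation that serves $j$. Their further steps apply only when this test favors neither agent.

Suppose that $W_{-i}<W_{-j}$, and take an allocation of value $W_{-j}$ that does not serve $j$. It must serve $i$, because its value exceeds $W_{-i}$. Every allocation that serves $j$ but not $i$ has value at most $W_{-i}$. So $i$ is ranked ahead of $j$, which proves (2).

Manisha et al. (2018) list the served agents first, in decreasing order of $W-W_{-i}$. This difference is zero for an unserved agent, so their ranking also satisfies (2).
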